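# Transient Benign Overfitting in Transformers: Exact Test Error and a Cubic Threshold When Every Layer Is Trained

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing theory for two-layer transformers places the boundary between benign and harmful overfitting at $N\cdot\mathrm{SNR}^2\asymp1$. We determine what happens below this line when the query, key and value matrices and the linear head are all trained, by gradient flow from small attention weights, on data with flipped labels. We prove an asymptotically exact formula for the test error that holds uniformly along the trajectory.

The formula has two main consequences when the head is also initialized at a small scale. First, at constant training loss the threshold is cubic in the signal strength: $N\|\mu\|^3\log N\asymp\sigma_p^4d$. This differs polynomially both from the line above and from the quartic threshold known for convolutional networks. Second, benign overfitting is transient. Above the quartic threshold the network first interpolates with Bayes-optimal test error, and further training returns it to chance level. The cause is that attention saturates on the noise tokens of the training set, which stops the value matrix from learning the signal.

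## 1 Introduction

A model overfits benignly if it fits noisy labels and still predicts almost optimally (Bartlett et al., 2020). Zhang et al. (2025) asked how the test error of a transformer evolves while this happens. They proposed a model with label flips, noise that is not orthogonal to the signal, and a learnable linear head. They gave stage-wise bounds for two alternative trajectories: convergence when $N\cdot\mathrm{SNR}^2$ is large, and divergence when it is small.

These bounds do not determine the classification error at small SNR, and they do not show what training the head changes. We answer both questions. Optimal generalization and divergence turn out to occur one after the other on the same trajectory. The head decides how far along this trajectory the network has travelled when its training loss becomes small.

**Our contributions.**

- We give a closed formula for the test error at every time up to the target loss, with exact constants and for every flip rate $\alpha<1/2$ (Theorem 4.2).
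- We locate the threshold for benign overfitting. Up to logarithms, it is $\|\mu\|\asymp(d/N)^{1/4}$ for a head of unit norm and $\|\mu\|\asymp(d/N)^{1/3}$ for a small trained head. For a small head of depth $H$ the exponent is $\frac12-\frac1{3(H+1)}$, which approaches the line $N\cdot\mathrm{SNR}^2\asymp1$ as $H$ grows (Theorem 4.3).
- We prove that with a small head benign overfitting has a finite lifetime, and we compute it. The effect disappears if the attention is frozen (Theorem 4.4).

## 2 Related Work

**Benign overfitting in linear models and CNNs.** Chatterji and Long (2021) and Frei et al. (2022) proved benign overfitting under label noise by showing that all samples keep comparable loss derivatives. Cao et al. (2022) introduced the signal-noise decomposition for CNNs. We use both ideas. Kou et al. (2023) found the threshold $N\|\mu\|^4\asymp\sigma_p^4d$ for ReLU CNNs. Shang et al. (2024) showed that a small trainable output layer can worsen it.

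**Benign overfitting in transformers.** Jiang et al. (2024) studied self-attention with a fixed head and clean labels. They showed that the test logistic loss changes from $o(1)$ to $\Theta(1)$ at $N\cdot\mathrm{SNR}^2\asymp1$. Zhang et al. (2026) extended the benign side to adversarial training. For attention with a single query, Magen et al. (2024) proved benign overfitting after two gradient steps above this line, and failure of a max-margin rule below it. Sakamoto and Sato (2025) obtained benign overfitting below the line, given a fixed head that is already aligned with the signal. Varre et al. (2026) proved that joint training of values and free softmax scores drives the softmax to a one-hot vector. We show what such saturation does to generalization.

## 3 Problem Setup

**Notation.** We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\Phi$ is the standard normal distribution function.

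**Definition 3.1 (Data generation model).** Fix orthogonal vectors $\mu_+,\mu_-\in\mathbb R^d$ of common norm $\|\mu\|$. Independently draw a uniform true label $\hat y\in\{\pm1\}$ and $\xi\sim\mathcal N(0,\sigma_p^2I_d)$. The input is $X=(\mu_{\hat y},\xi)^\top\in\mathbb R^{2\times d}$. The observed label $y$ is $\hat y$, flipped independently with probability $\alpha$.

This is the model of Zhang et al. (2025), with the signal attached to the true label as in their error decomposition.

**Signal-to-noise ratio.** We put $D=\sigma_p^2d$ and $\rho=\mathrm{SNR}=\|\mu\|/\sqrt D$.

**Two-layer transformer.** Let $W_Q,W_K\in\mathbb R^{d\times m_k}$, $W_V\in\mathbb R^{d\times m_v}$ and $\upsilon\in\mathbb R^{m_v}$. With $\mathcal S$ the row-wise softmax, the network is
$$f(X)=\mathbf 1^\top\mathcal S(XW_QW_K^\top X^\top)\,XW_V\upsilon .$$
We call this head depth $H=1$. For $H\ge2$ the output is also multiplied by trainable scalars $h_2,\dots,h_H$. The case $H=0$ means that $\upsilon$ is frozen.

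**Training algorithm.** Given $N$ independent samples, let $f_i=y_if(X_i)$ be the margins and let $L_S=\frac1N\sum_i\log(1+e^{-f_i})$. All trainable parameters follow gradient flow on $L_S$ at a common rate. Initially the entries of $W_Q,W_K$ are independent $\mathcal N(0,\sigma_k^2)$ and those of $W_V$ are independent $\mathcal N(0,\sigma_v^2)$. The vector $\upsilon(0)$ is any fixed vector of norm $r_0$, and $h_l(0)=r_0$.

Let $T_\epsilon$ be the first time at which $L_S=\epsilon$. The test error at time $t$ is $\mathrm{Err}(t)=\mathbb P(yf(X)\le0)$.

## 4 Main Results

Put $\beta=m_k\sigma_k^2D$, the typical squared norm of an initial noise key.

**Assumption 4.1.** The numbers $c_0\in(0,1)$, $C_0>0$, $\sigma_p>0$, $\alpha\in[0,1/2)$ and $H$ are fixed. The other parameters depend on $N\to\infty$ and satisfy:

1. $N\cdot\mathrm{SNR}^2\le N^{-c_0}$.
2. $\min\{d,m_k\}\ge N^{2+c_0}\,\mathrm{SNR}^{-2}$ and $d\le N^{C_0}$.
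3. $N^{-C_0}\le\beta\le N^{-c_0}$.
4. $N^{-C_0}\le r_0\le1$ and $0<\sigma_v\le r_0/(d\sqrt{m_v})$.
5. Either **(a)** $\epsilon\in(0,\log2)$ is fixed, or **(b)** $r_0\le d^{-1/4}$ and $\exp(-N^{C_0})\le\epsilon\le1/2$.

Condition 1 places us in the regime previously called harmful. In this regime, the lower bounds in condition 2 are weaker than the requirements $d\gtrsim N^4\mathrm{SNR}^{-4}$ of Zhang et al. (2025) and $m_k\gtrsim N^2\mathrm{SNR}^{-4}$ of Jiang et al. (2024). Conditions 3 and 4 say that the attention layer starts small.

We measure training progress by how far the value matrix has moved along the head:
$$w=W_V\upsilon/\|\upsilon\|,\qquad x=x(t)=\|w(t)-w(0)\|.$$
The proof shows that $x(t)$ is increasing up to a factor $1+o(1)$. Define
$$\Gamma=\frac{(1-2\alpha)\sqrt N\|\mu\|^2}{2\sigma_p^2\sqrt d},\qquad \Lambda=\log\frac{\sqrt N}{\mathrm{SNR}},$$
$$x_0^2=\sigma_v^2d,\qquad x_1^2=\frac{4N}{D}\log\frac1\beta,\qquad x_2^2=\frac{6\sqrt2\,\Lambda}{\|\mu\|}\sqrt{\frac ND}.$$
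Then $x_0\ll x_1\ll x_2$. The margin scale is $M(x)=\mathcal R(x)\,x\sqrt{D/N}$, where $\mathcal R(x)=(r_0^2+x^2)^{H/2}$ for $H\ge1$ and $\mathcal R\equiv r_0$ for $H=0$. Finally, $n_i\in(0,2)$ denotes the total attention that the two queries of sample $i$ pay to its noise token.

**Theorem 4.2 (Exact test error along training).** Under Assumption 4.1, the following holds with probability $1-o(1)$. We have $T_\epsilon\le N^{O(1)}/\epsilon$, and uniformly over $t\in[0,T_\epsilon]$,
$$\boxed{\ \mathrm{Err}(t)=\alpha+(1-2\alpha)\,\Phi\!\left(-\Gamma\,\frac{2\min\{x,x_1\}+\min\{x,x_2\}}{3\sqrt{x^2+x_0^2}}\right)+o(1).\ }\tag{1}$$
The margins are $o(1)$ when $x\le x_0$. When $x\ge x_0$ they satisfy $f_i=(n_i+o(1))M(x)$ with $n_i\ge1-o(1)$, so every training label is fitted. For each fixed $\delta>0$ and all $i$:

- **(Phase 1: Uniform attention)** If $x\le(1-\delta)x_1$, then $n_i=1+o(1)$.
- **(Phase 2: Partial saturation)** If $(1+\delta)x_1\le x\le(1-\delta)x_2$, then $n_i=\frac32+o(1)$.
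- **(Phase 3: Divergence)** If $x\ge(1+\delta)x_2$, then $n_i=2-o(1)$.

At $x_1$ the noise queries lock onto their own tokens. At $x_2$ the signal queries lock onto the noise tokens too. Accordingly, the magnitude of the argument of $\Phi$ rises from $0$ to $\Gamma$, relaxes to $\Gamma/3$, and then decays as $\Gamma x_2/(3x)$.

Formula (1) does not involve $r_0$ or $H$. The head enters only through $M(x)$, which determines where training stops.

**Theorem 4.3 (Thresholds).** Let $\ell_\epsilon=-\log(e^\epsilon-1)$. With probability $1-o(1)$:

- **(Unit head)** In case (a) with $r_0=1$, we have $\mathrm{Err}(T_\epsilon)=\alpha+(1-2\alpha)\Phi(-\Gamma)+o(1)$.
- **(Small head)** In case (b) with $H=1$,
$$\mathrm{Err}(T_\epsilon)=\alpha+(1-2\alpha)\,\Phi\!\left(-(1-2\alpha)\sqrt{\frac{\sqrt2}{3}\cdot\frac{N\|\mu\|^3\Lambda}{\sigma_p^4\,d\,\ell_\epsilon}}\right)+o(1).\tag{2}$$
- **(Small deep head)** In case (b) with any $H\ge1$, (2) holds with the quantity under the root replaced by
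$$\frac{\sqrt2}{6}\cdot\frac{N\|\mu\|^3\Lambda}{\sigma_p^4d}\Big(\frac ND\Big)^{\frac12-\frac1{H+1}}\Big(\frac2{\ell_\epsilon}\Big)^{\frac2{H+1}}.$$

No width or initialization scale appears in (2).

**Theorem 4.4 (Lifetime of benign overfitting).** Consider case (b) with $H=1$, and suppose $N\|\mu\|^4/d\to\infty$. With probability $1-o(1)$:

- The trajectory passes through $x_0\le x\le x_2$. There the training error is zero and $\mathrm{Err}=\alpha+o(1)$.
- If $\log(1/\epsilon)\ll N\|\mu\|^3\log N/d$, then $\mathrm{Err}(T_\epsilon)=\alpha+o(1)$.
- If $\log(1/\epsilon)\gg N\|\mu\|^3\log N/d$, then $\mathrm{Err}(T_\epsilon)=\frac12+o(1)$. This always applies to $\epsilon=e^{-\|\mu\|}$.
- If instead $W_Q=W_K=0$ are frozen, then $\mathrm{Err}(T_\epsilon)=\alpha+o(1)$ for every $\epsilon$ allowed in (b).

For example, take $\sigma_p=1$, $d=m_k=N^{13}$ and $\|\mu\|=N^\theta$ with $1<\theta<6$. The quartic and cubic thresholds lie at $\theta=3$ and $\theta=4$, while $N\cdot\mathrm{SNR}^2=1$ lies at $\theta=6$. For $3<\theta<4$, the network with a small head becomes a Bayes-optimal interpolator and is back at chance level by the time its training loss reaches $1/2$.

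### 4.1 Comparison with Prior Works

The harmful-overfitting lower bounds of Jiang et al. (2024) and Zhang et al. (2025) concern the test logistic loss. In case (a) this loss is $\log2+o(1)$ whether the classification error is $\alpha$ or $1/2$ (Appendix E), so it cannot detect the thresholds above. In fact, under condition 1 the dimension requirement of Zhang et al. forces $\Gamma\to\infty$. With a unit head and our initialization, the classifier is then asymptotically optimal in their harmful regime.

In the CNN of Shang et al. (2024), the signal and noise patches have separate output weights, and the threshold keeps worsening as their initial scale decreases. Here the head is shared, the threshold stabilizes at the cubic law, and the harm comes from training the attention.

The negative result of Magen et al. (2024) concerns a max-margin rule. Theorem 4.4 describes the actual trajectory, including the benign period before the failure.

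## 5 Proof Techniques

The complete proofs are in the appendix.

### 5.1 Key Technique 1: The Head as a Change of Time

The balancedness identity for adjacent linear layers (Arora et al., 2018; Du et al., 2018) keeps $W_V$ nearly rank one. The head then multiplies the velocities of $w$, $W_Q$ and $W_K$ by a common scalar. A change of time removes this scalar.

### 5.2 Key Technique 2: A Nonnegative Reference System

Following Jiang et al. (2024), we track the queries and keys of individual tokens. We compare them with a system that has orthogonal tokens and orthogonal initial vectors, but is driven by the true gradient coefficients. All coordinates of this system are nonnegative and nondecreasing.

An operator norm bounds its growth from above, and an $\ell_1$ norm bounds it from below at the same exponential rate. This locates both saturation times to leading order.

### 5.3 Key Technique 3: Synchronizing the Samples

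Clean and flipped samples accumulate the same gradient weight up to a factor $1+o(1)$. We prove this by Grönwall's inequality while the margins are bounded, and by a barrier argument afterwards.

The cubic law then has a short explanation. With a small head and $H=1$, signal learning stops at margin $M(x_2)\asymp\Lambda/\|\mu\|$ when $r_0\lesssim x_2$. To reach a constant margin, the squared norm of the memorized noise must grow by a further factor $\|\mu\|/\Lambda$. This removes one power of $\|\mu\|$ from $\Gamma^2$.

## Conclusion

Below the line $N\cdot\mathrm{SNR}^2\asymp1$, the test error of the fully trained two-layer transformer follows one explicit curve. With a small head, this curve gives a cubic threshold and a finite lifetime for benign overfitting.

Our results concern gradient flow, two tokens and small attention initialization. We do not prove a step-size bound for gradient descent. For heads of initial norm above $d^{-1/4}$, we treat only fixed target losses.

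## References

- S. Arora, N. Cohen, E. Hazan. On the optimization of deep networks: implicit acceleration by overparameterization. ICML, 2018.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.
- Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526, 2022.
- N. Chatterji, P. Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR, 2021.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
- S. Frei, N. Chatterji, P. Bartlett. Benign overfitting without linearity. COLT, 2022.
- J. Jiang, W. Huang, M. Zhang, T. Suzuki, L. Nie. Unveil benign overfitting for transformer in vision. arXiv:2409.19345, 2024.
- Y. Kou, Z. Chen, Y. Chen, Q. Gu. Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145, 2023.
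- R. Magen, S. Shang, Z. Xu, S. Frei, W. Hu, G. Vardi. Benign overfitting in single-head attention. arXiv:2410.07746, 2024.
- K. Sakamoto, I. Sato. Benign overfitting in token selection of attention mechanism. ICML, 2025. arXiv:2409.17625.
- S. Shang, X. Meng, Y. Cao, D. Zou. Initialization matters: on the benign overfitting of two-layer ReLU CNN with fully trainable layers. arXiv:2410.19139, 2024.
- A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. Zhang, M. Ding, S. Fu, J. Zhang, D. Wang. Benign overfitting in adversarial training for vision transformers. arXiv:2604.19724, 2026.
- Y. Zhang, Z. Wu, J. Li, Y. Liu. Understanding generalization in transformers: error bounds and training dynamics under benign and harmful overfitting. arXiv:2502.12508, 2025.

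## Appendix A: Notation and Equations of Motion

Implicit constants and $o(\cdot)$ rates depend only on the fixed numbers in Assumption 4.1, including $\epsilon$ in case (a). They are uniform in time and in the sample index. The flow exists for all time, because the parameters move by at most $\sqrt{tL_S(0)}$ up to time $t$.

Write $\operatorname{avg}$ for the average over samples, $\mu_i=\mu_{\hat y_i}$ and $w_0=w(0)$. For $j\in\{+,-\}$ let $S_j=\{i:\hat y_i=j\}$ and $N_j=|S_j|$. Put
$$\omega=\rho\sqrt{N/2},\qquad \zeta=\sqrt{N/\min\{d,m_k\}}.$$
Assumption 4.1 gives
$$d\ge N^3,\quad \rho\sqrt d\ge N^{1+c_0/2},\quad \omega\le N^{-c_0/2},\quad \zeta e^\Lambda\le N^{-c_0/2},\quad \Lambda\asymp\log\tfrac1\beta\asymp\log N.\tag{3}$$

Let $U$ have columns $\mu_+/\|\mu\|,\ \mu_-/\|\mu\|,\ \xi_1/\sqrt D,\dots,\xi_N/\sqrt D$. Let $e_+,e_-,e_1,\dots,e_N$ be the corresponding basis of $\mathbb R^{N+2}$. Define
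$$\Sigma=U^\top U,\qquad Q=\sqrt D\,U^\top W_Q,\qquad K=\sqrt D\,U^\top W_K,\qquad Z=\begin{pmatrix}Q\\K\end{pmatrix}.$$

**Lemma A.1.** With probability $1-o(1)$:

1. $N_j=(\frac12+o(1))N$ and $\sum_{i\in S_j}jy_i=(1-2\alpha+o(1))N/2$.
2. $\|\Sigma-I\|\lesssim\sqrt{N/d}$ and $\|\beta^{-1}Z(0)Z(0)^\top-I\|\lesssim\zeta$.
3. $\sigma_p^2\|W_Q(0)\|_F^2\le2\beta$, $\sigma_p^2\|W_K(0)\|_F^2\le2\beta$ and $\|W_V(0)\|_F^2\le2r_0^2/d$.
4. $\|w_0\|=(1+o(1))x_0$ and $\|U^\top w_0\|_\infty\lesssim\sigma_v\sqrt{\log N}$.

*Proof.* A standard Gaussian $k\times m$ matrix $\Xi$ with $k\le m$ satisfies $\|\Xi\Xi^\top/m-I\|\lesssim\sqrt{k/m}$ with probability at least $1-2e^{-k}$ (Vershynin, 2018, Theorem 4.6.1). Apply this to the noise tokens. Apply it again to $Z(0)$, whose columns, given the data, are independent $\mathcal N(0,\frac\beta{m_k}\operatorname{diag}(\Sigma,\Sigma))$.

The signal-noise block of $\Sigma$ has $2N$ independent $\mathcal N(0,1/d)$ entries, and $w_0\sim\mathcal N(0,\sigma_v^2I_d)$. The remaining claims follow from the law of large numbers and Gaussian tail bounds. ∎

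We work on this event from now on.

### A.1 The Value Matrix and the Head

Let $s(a)=1/(1+e^{-a})$ and $\kappa(a)=s(a)s(-a)$. Both $\log s$ and $\log\kappa$ are 1-Lipschitz. The logit gaps of the signal query and the noise query are
$$a_i=\mu_i^\top W_QW_K^\top(\xi_i-\mu_i),\qquad b_i=\xi_i^\top W_QW_K^\top(\xi_i-\mu_i),$$
and $n_i=s(a_i)+s(b_i)$. With $r=\|\upsilon\|$ and $R=r\prod_{l=2}^Hh_l$,
$$f_i=R\,y_i\langle w,(2-n_i)\mu_i+n_i\xi_i\rangle.\tag{4}$$
Define
$$g_i=s(-f_i),\quad \bar g=\operatorname{avg}g_i,\quad \pi_i=g_i/\bar g,\quad \bar n=\operatorname{avg}\pi_in_i,\quad \gamma=\operatorname{avg}\,g_iy_i\big((2-n_i)\mu_i+n_i\xi_i\big).$$

**Lemma A.2.** At all times $\dot w=R(I+E)\gamma$ for a matrix $E$ with $\|E\|\le4/d$. If $H\ge1$, then
$$R=r^H,\qquad r^2=r_0^2+\|w\|^2+O(r_0^2/d),\qquad |\dot r|\le R\|\gamma\|.$$

*Proof.* For $H=0$ we have $E=0$. Let $H\ge1$ and $W=W_V$.

The output is linear in each of $W,\upsilon,h_l$, so $\|W\|_F^2$, $r^2$ and $h_l^2$ have equal time derivatives. Hence
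$$r^2=r_0^2+\|W\|_F^2-\|W(0)\|_F^2\ge\|w\|^2+r_0^2/2,$$
and $h_l=r$ by continuity. Therefore $\dot W=r^{H-1}\gamma\upsilon^\top$ and $\dot\upsilon=r^{H-1}W^\top\gamma$, and $W^\top W-\upsilon\upsilon^\top$ is conserved.

Let $P$ project onto $\upsilon^\perp$. Conservation gives $PW^\top WP\preceq PW(0)^\top W(0)P$, so $\|WP\|_F^2\le2r_0^2/d$. Since $\|W\|_F^2=\|w\|^2+\|WP\|_F^2$, the formula for $r^2$ follows. Differentiating $w=W\upsilon/r$ gives $E=WPW^\top/r^2$. Finally, $\dot r=r^{H-1}\langle w,\gamma\rangle$ and $\|w\|\le r$. ∎

Define the noise and signal coefficients, and a first clock $z$, by
$$\chi_i=\sqrt{D/N}\int_0^tRg_in_i,\qquad \psi_i=\sqrt{D/N}\int_0^tRg_i(2-n_i),\qquad z=\operatorname{avg}\chi_i.$$
Then $z$ is strictly increasing, and
$$\frac{d\chi_i}{dz}=\frac{\pi_in_i}{\bar n},\qquad \frac{d\psi_i}{dz}=\frac{\pi_i(2-n_i)}{\bar n}.\tag{5}$$
Moreover $\int_0^tR\gamma=U\vartheta$, where
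$$\vartheta_i=\frac{y_i\chi_i}{\sqrt N},\qquad \vartheta_\pm=\frac\rho{\sqrt N}\sum_{i\in S_\pm}y_i\psi_i.$$

### A.2 Queries and Keys

Define a second clock by $\tau(0)=0$ and $\dot\tau=(D/N)^{3/2}R\bar gz$. Equivalently,
$$\frac{d\tau}{dz}=\frac{Dz}{N\bar n}.\tag{6}$$
Primes on functions of time denote $d/d\tau$. Put
$$\lambda_i=\frac{\pi_iy_i\langle w-w_0,\xi_i-\mu_i\rangle}{z\sqrt{D/N}},\qquad A_i=\lambda_i\kappa(a_i),\qquad B_i=\lambda_i\kappa(b_i),$$
$$G=\sum_i(\rho A_ie_{\hat y_i}+B_ie_i)(e_i-\rho e_{\hat y_i})^\top.$$
Define $\lambda_i^\circ$ and $G^\circ$ in the same way, with $w_0$ in place of $w-w_0$.

By (4), the negative gradient of $L_S$ with respect to $W_QW_K^\top$ is
$$\operatorname{avg}\,g_iRy_i\langle w,\xi_i-\mu_i\rangle\big(\kappa(a_i)\mu_i+\kappa(b_i)\xi_i\big)(\xi_i-\mu_i)^\top=\dot\tau\,U(G+G^\circ)U^\top.$$
Consequently
$$Q'=\Sigma(G+G^\circ)K,\qquad K'=\Sigma(G+G^\circ)^\top Q.\tag{7}$$

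The *reference system* is $\tilde Q'=G\tilde K$, $\tilde K'=G^\top\tilde Q$, with the same $G$. Its stacked matrix $\tilde Z$ starts from the $(2N+4)\times(2N+4)$ diagonal matrix whose entries are $-\sqrt\beta$ in the rows $\tilde K_\pm$ and $\sqrt\beta$ elsewhere.

In terms of rows, for $i\in S_j$ set
$$q_j=\tilde Q_j,\qquad p_i=\tilde Q_i,\qquad k_i=\tilde K_i-\rho\tilde K_j,\qquad F_i=\rho A_iq_j+B_ip_i.$$
Then
$$q_j'=\rho\sum_{l\in S_j}A_lk_l,\qquad p_i'=B_ik_i,\qquad k_i'=F_i+\rho^2\sum_{l\in S_j}F_l.\tag{8}$$
The reference logits are $\tilde a_i=\rho\langle q_j,k_i\rangle$ and $\tilde b_i=\langle p_i,k_i\rangle$. They vanish initially.

### A.3 The Bootstrap Conditions

Let $\mathcal I$ be the maximal initial subinterval of $[0,T_\epsilon]$ on which, for $t>0$ and all $i$:

- **(I1)** $\frac12\le\chi_i/z\le2$ and $n_i\ge\frac12$;
- **(I2)** $|a_i-\tilde a_i|\le1/\log N$ and $|b_i-\tilde b_i|\le1/\log N$;
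- **(I3)** in case (b), $\Delta:=\max_{i,l}|f_i-f_l|\le1$.

At time zero the logits are $O(\beta\zeta)$ and the margins are $o(1)$. As $t\downarrow0$, $\chi_i/z\to\pi_in_i/\bar n=1+o(1)$. So $\mathcal I$ has positive length. Appendices B and C work on $\mathcal I$, and Appendix D shows that $\mathcal I=[0,T_\epsilon]$.

## Appendix B: Basic Inequalities

**Lemma B.1.** On $\mathcal I$ we have $x^2=(1+o(1))\operatorname{avg}\chi_i^2$, $R\asymp\mathcal R(z)$, and
$$y_i\langle w-w_0,\xi_i\rangle=\sqrt{D/N}\,(\chi_i+o(z)),\tag{9}$$
$$\langle w-w_0,\mu_\pm\rangle=\|\mu\|\big(\vartheta_\pm+O(z\sqrt{N/d})\big)=o\big(z\sqrt{D/N}\big),\tag{10}$$
$$f_i=R\sqrt{D/N}\,\big(n_i\chi_i+o(z)+O(\sigma_v\sqrt{N\log N})\big)=R\sqrt{D/N}\,n_i\chi_i+o(1+M(z)).\tag{11}$$
Furthermore,
$$\pi_i\asymp1,\qquad \lambda_i=\pi_i(\chi_i/z+o(1))\asymp1,\qquad \tau\asymp Dz^2/N\le N^{O(1)}.$$
In case (a), $M(z)=O(1)$. In case (b), $M(z)=o(1)$ whenever $\tau\le N/\omega$.

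*Proof.* By (I1), $\psi_i\le3\chi_i$. Thus $|\vartheta_\pm|\lesssim\rho\sqrt Nz=o(z)$ and $\|\vartheta\|\asymp z$.

Since $\operatorname{avg}\pi_i=1$, (5) gives $R\|\gamma\|=\|U\dot\vartheta\|\lesssim\sqrt N\dot z$. Lemmas A.1 and A.2 now give
$$\|w-w_0-U\vartheta\|\lesssim z\sqrt N/d,\qquad \|U^\top(w-w_0)-\vartheta\|\lesssim z\sqrt{N/d}.\tag{12}$$
As $N/\sqrt d$ and $N\rho^2$ tend to zero, this yields (9), (10), the claims on $x$ and $R$, and the first form of (11).

For the second form, the term containing $\sigma_v$ is $o(M(z))$ if $z\ge r_0$. If $z\le r_0$, then $R\lesssim1$ and that term is $O(\sqrt{\log N/d})$.

Since $L_S\ge\epsilon$, some margin is at most $\log(1/\epsilon)$. By (11), $M(z)\lesssim1+\log(1/\epsilon)$, so $z\le N^{O(1)}$. The estimate on $\tau$ follows from (6). In case (a) all margins are bounded, and in case (b) we have (I3). In either case $\pi_i\asymp1$, and (9)–(10) give the formula for $\lambda_i$.

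In case (b), put $z_*=(N/d)^{1/4}$, so that $r_0\le z_*\le1$. For $z\le z_*$ we have $\mathcal R(z)\lesssim z_*$. Together with (3), this gives
$$M(z)\lesssim z/z_*\ \text{ for }z\le z_*,\qquad \omega\tau\asymp\rho\sqrt d\,(z/z_*)^2\ge N^{1+c_0/2}(z/z_*)^2.\tag{13}$$
The last claim follows. ∎

In particular $A_i,B_i>0$. By (8), all coordinates of $q_j,p_i,k_i$ are nonnegative and nondecreasing, and so are $\tilde a_i$ and $\tilde b_i$. By (I2),
$$n_i\ge1-o(1),\qquad A_i=(1+o(1))\lambda_i\kappa(\tilde a_i),\qquad B_i=(1+o(1))\lambda_i\kappa(\tilde b_i).\tag{14}$$

**Lemma B.2 (Synchronization).** Let $\nu(z)=\max_{i,l}|n_i-n_l|$ and $\bar\nu(z)=z^{-1}\int_0^z\nu$. On any initial part of $\mathcal I$ where $M(z)=O(1)$,
$$\max_i|\chi_i/z-1|\lesssim\bar\nu+o(1),\qquad \Delta+\max_i|\pi_i-1|+\max_i|\lambda_i-1|\lesssim\nu+\bar\nu+o(1).$$

*Proof.* Let $V=\max_{i,l}|\chi_i-\chi_l|$. By (11),
$$\Delta\lesssim M(z)(\nu+V/z)+o(1).$$
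Also $|\pi_i-1|\lesssim\Delta$. Hence (5) gives, almost everywhere,
$$\frac{dV}{dz}\lesssim\nu+o(1)+\frac{M(z)}zV.$$
The function $M(z)/z$ is nondecreasing, so $\int_0^zM(u)\,du/u\le M(z)=O(1)$. Grönwall's inequality gives $V\lesssim z(\bar\nu+o(1))$, and the other bounds follow. ∎

We will use the following consequence. If $\nu=o(1)$ outside at most two intervals of the form $[u,(1+o(1))u]$ in $\tau$, then $\bar\nu=o(1)$. Indeed, $dz/z\asymp d\tau/\tau$.

**Lemma B.3 (Saturation).** Fix $c>0$. Let $d\phi/du=c\,\phi\,\kappa(\phi)$ with $N^{-o(1)}\le\phi(0)\le1$. Then $\phi$ reaches $1$ at a time $u_0=o(\log N)$, and
$$e^{-\phi(u)}\lesssim\frac1{1+u-u_0}\qquad(u\ge u_0).$$
For $u\le N^{O(1)}$ we have $\phi(u)\lesssim\log N$ and $\int_0^u\kappa(\phi)=o(\log N)$.

*Proof.* While $\phi\le1$, it grows at exponential rate at least $c\kappa(1)$. Afterwards $de^\phi/du=c\,\phi\,s(\phi)^2$ lies between $c/4$ and $2ce^{\phi/2}$. This gives both pointwise bounds. Finally, $\int_0^u\kappa(\phi)=c^{-1}\log(\phi(u)/\phi(0))$. ∎

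## Appendix C: The Three Stages of Attention

Define
$$J=\sqrt{1+N\rho^2}\,\Big(\rho\max_j\sqrt{N_j}\,\max_iA_i+\max_iB_i\Big),\qquad Y=\sqrt\beta\exp\int_0^\tau J.$$
The matrix with columns $e_i-\rho e_{\hat y_i}$ has norm at most $\sqrt{1+N\rho^2}$. The matrix with columns $\rho A_ie_{\hat y_i}+B_ie_i$ has norm at most the bracket above. Hence
$$\|G\|\le J,\qquad \|\tilde Z\|\le Y,\qquad J=(1+o(1))\big(\omega\max_iA_i+\max_iB_i\big).$$
Put $\tau_1^*=2\log(1/\beta)$ and $\tau_2^*=2\Lambda/\omega$. Then $\tau_1^*\ll\tau_2^*\ll N/\omega$, so Lemma B.2 applies up to time $2\tau_2^*$.

**Proposition C.1.** There are times $\tau_1\le\tau_1^+\le\tau_2\le\tau_2^+$, with $\tau_k$ and $\tau_k^+$ both equal to $(1+o(1))\tau_k^*$, such that on $\mathcal I$:

1. $n_i=1+o(1)$ for $\tau\le\tau_1$.
2. $n_i=\frac32+o(1)$ for $\tau_1^+\le\tau\le\tau_2$.
3. $2-n_i\lesssim1/\big(\sqrt{\log N}+\omega(\tau-\tau_2^+)\big)$ for $\tau\ge\tau_2^+$, and $J\lesssim1/\tau$ for $\tau\ge2\tau_2^*$.
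4. $Y^2\le N^{o(1)}e^\Lambda$ and $\int_0^\tau J\lesssim\log N$.

The proof uses two hitting times. Each estimate is proved up to the earlier of the hitting time and the end of $\mathcal I$. If $\mathcal I$ ends first, the lower bounds below show that it ends by $(1+o(1))\tau_k^*$, and the assertions about later times are vacuous.

### C.1 Stage I: The Noise Queries Saturate

Let $\tau_1$ be the first time at which some $\tilde a_i$ or $\tilde b_i$ equals $1/\log N$. For $\tau\le\min\{\tau_1,2\tau_1^*\}$ we have $n_i=1+o(1)$. Lemma B.2 and (14) then give $A_i,B_i=\frac14+o(1)$. Thus
$$\tilde a_i,\ \tilde b_i\le2Y^2=2\beta e^{(1/2+o(1))\tau}.$$
On the other hand, nonnegativity in (8) gives, throughout $\mathcal I$,
$$\tilde b_i'\ge B_i(\|k_i\|^2+\|p_i\|^2)\ge2B_i\max\{\tilde b_i,\beta\}.\tag{15}$$
So $\tilde b_i\ge\beta e^{(1/2-o(1))(\tau-3)}$ for $\tau\ge3$ in the present range. The two bounds imply
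$$\tau_1=(1+o(1))\tau_1^*,\qquad Y(\tau_1)\le N^{o(1)},\qquad \min_i\tilde b_i(\tau_1)\ge N^{-o(1)}.$$

After $\tau_1$, (15) and $\lambda_i\asymp1$ give $\tilde b_i\ge\phi(\tau-\tau_1)$ for a function $\phi$ as in Lemma B.3. Put $\tau_1^+=\tau_1+u_0+\sqrt{\log N}$. Since $\kappa$ decreases on $[0,\infty)$, on the rest of $\mathcal I$ we have
$$\int_{\tau_1}^\tau\max_iB_i=o(\log N),\qquad e^{-\tilde b_i}\lesssim\frac1{\sqrt{\log N}+\tau-\tau_1^+}\quad(\tau\ge\tau_1^+).\tag{16}$$

Next, $(\|p_i\|^2)'=2B_i\tilde b_i$, whose integral up to $\tau_1$ is $O(1)$. After $\tau_1$,
$$\tilde b_i\kappa(\tilde b_i)\le(1+\phi)e^{-\phi}\lesssim\kappa(\phi)\log N.$$
Therefore, throughout $\mathcal I$,
$$\|p_i\|\lesssim\log N.\tag{17}$$

### C.2 Stage II: The Signal Queries Grow

Let $\tau_2\ge\tau_1$ be the first time at which some $\tilde a_i$ equals $1/\log N$. In this subsection $\tau_1\le\tau\le\min\{\tau_2,2\tau_2^*\}$.

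For $\tau\ge\tau_1^+$, (16) gives $n_i=\frac32+o(1)$. Lemma B.2 and the observation after it then give $A_i=\frac14+o(1)$. Using (16) and $\omega\tau_1^+=o(1)$, we obtain
$$Y\le N^{o(1)}e^{\omega\tau/4}.\tag{18}$$
Put $\Theta(\tau)=e^{\omega\tau/2-\Lambda}=\rho e^{\omega\tau/2}/\sqrt N$.

*Upper bound.* From $\|\tilde Z\|\le Y$ we get $\rho^2\|\sum_{l\in S_j}F_l\|\lesssim\rho^2(\rho N+\sqrt N)Y\lesssim\rho Y$. Hence (8) gives
$$(\|k_i\|+\|p_i\|)'\le B_i(\|k_i\|+\|p_i\|)+O(\rho Y).$$
By (16), (18) and Grönwall's inequality, $\|k_i\|\le N^{o(1)}(1+e^{\omega\tau/4}/\sqrt N)$. Since $\rho e^{\omega\tau/4}=(\rho\sqrt N\,\Theta)^{1/2}\le\Theta^{1/2}$,
$$\tilde a_i\le\rho Y\|k_i\|\le N^{o(1)}(\Theta^{1/2}+\Theta).\tag{19}$$
In particular $\tau_2\ge(1-o(1))\tau_2^*$.

*Lower bound.* Fix a class $j$, and put $u=\|q_j\|_1/\sqrt{N_j}$ and $v=\min_{i\in S_j}\|k_i\|_1$. The $\ell_1$ norm is linear on nonnegative vectors. So for almost every $\tau\ge\tau_1^+$, (8) gives
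$$u'\ge(1-o(1))\frac\omega4\,v,\qquad v'\ge(1-o(1))\frac\omega4\,u.$$
At $\tau_1^+$ we have $\tilde b_i\ge1$, so $v\gtrsim1/\log N$ by (17). It follows that
$$\|q_j\|\ge\frac{\|q_j\|_1}{\sqrt{2N+4}}\gtrsim u\gtrsim\frac{\sinh\big((1-o(1))\,\omega(\tau-\tau_1^+)/4\big)}{\log N}.$$
Nonnegativity also gives, throughout $\mathcal I$,
$$\tilde a_i'\ge\rho^2A_i\|q_j\|^2\qquad(i\in S_j).\tag{20}$$
Integrate (20) over $[\tau-1/\omega,\tau]$ and use $\rho^2/\omega\asymp e^{-\Lambda}$. This gives $\tilde a_i\ge N^{-o(1)}\Theta$ for all $i$ when $\tau\ge3/\omega$.

Combining this with (18) and (19),
$$\tau_2=(1+o(1))\tau_2^*,\qquad \min_i\tilde a_i(\tau_2)\ge N^{-o(1)},\qquad Y(\tau_2)^2\le N^{o(1)}e^\Lambda.\tag{21}$$

### C.3 Stage III: The Signal Queries Saturate

Fix a class $j$. The two quantities
$$\|q_j\|^2+\sum_{i\in S_j}\|p_i\|^2\qquad\text{and}\qquad\|\tilde K_j\|^2+\sum_{i\in S_j}\|\tilde K_i\|^2$$
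agree initially. Both have derivative $2\sum_{i\in S_j}(A_i\tilde a_i+B_i\tilde b_i)$, so they always agree. With (17) and $N\rho^2\le1$, this yields
$$\frac1{N_j}\sum_{i\in S_j}\|k_i\|^2\lesssim\frac{\|q_j\|^2}N+\log^2N.$$

Put $\underline a=\min_{i\in S_j}\tilde a_i$ and $\Omega=\rho^2\|q_j\|^2/\omega$. By Cauchy–Schwarz,
$$\underline a^2\le\rho^2\|q_j\|^2\cdot\frac1{N_j}\sum_{i\in S_j}\|k_i\|^2\lesssim\Omega\,(\Omega+\omega\log^2N).$$
For $\tau\ge\tau_2$, (21) gives $\underline a\ge N^{-o(1)}\gg\omega\log^2N$. Hence $\Omega\gtrsim\underline a$, and (20) becomes
$$\underline a'\gtrsim\omega\,\underline a\,\kappa(\underline a)\quad\text{almost everywhere.}$$

Apply Lemma B.3 in the variable $\omega(\tau-\tau_2)$, with one initial value for both classes. Set $\tau_2^+=\tau_2+(u_0+\sqrt{\log N})/\omega$. We obtain
$$\int_{\tau_2}^\tau\omega\max_iA_i=o(\log N),\qquad e^{-\tilde a_i}\lesssim\frac1{\sqrt{\log N}+\omega(\tau-\tau_2^+)}\quad(\tau\ge\tau_2^+).$$
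Together with (16) and (I2), this proves item 3. It also shows that $Y$ grows by a factor at most $N^{o(1)}$ after $\tau_2$. Item 4 follows from (21) and $\int_0^\tau J=\log(Y/\sqrt\beta)$. ∎

## Appendix D: Closing the Bootstrap

**Condition (I2).** Lemmas A.1 and B.1 give
$$|\lambda_i^\circ|\lesssim\sigma_v\sqrt{D\log N}/\sqrt\tau\lesssim\zeta/\sqrt\tau.$$
So the coefficient matrices of (7) and of the reference system differ in norm by $O(\zeta J(1+\tau^{-1/2}))$. Since $J\lesssim1$ and $\int J\lesssim\log N$, the integral of this difference is some $\eta\lesssim\zeta\log N$.

By Duhamel's formula and Grönwall's inequality, the two fundamental matrices differ by at most $e^{\int J}(e^\eta-1)$. Lemma A.1(2), Proposition C.1(4) and (3) give
$$\|Z\|\lesssim Y,\qquad \|ZZ^\top-\tilde Z\tilde Z^\top\|\lesssim Y^2\zeta\log N\le N^{-c_0/2+o(1)}.\tag{22}$$
Each logit is the bilinear form of $ZZ^\top$ evaluated at two vectors of norm at most $2$. The reference logit is the same form of $\tilde Z\tilde Z^\top$. Thus (I2) holds with strict slack.

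**Conditions (I1) and (I3) at bounded margins.** By (14), $n_i\ge1-o(1)$. By Proposition C.1, $\nu=o(1)$ outside the two windows $[\tau_k,\tau_k^+]$, so $\bar\nu=o(1)$. For any fixed $M_0$, Lemma B.2 gives
$$\chi_i=(1+o(1))z\tag{23}$$
while $M(z)\le M_0$. This settles case (a).

In case (b) we also have $\Delta=o(1)$ in this range. For $\tau\le N/\omega$ this holds because all margins are $o(1)$. For later times it follows from Lemma B.2, because $\nu=o(1)$.

**Large margins in case (b).** Take $M_0$ large enough that $M(z)\ge M_0$ implies $z\ge z_*$ and $f_i\ge0$. This is possible by (13) and (11). In this range $\omega\tau\gtrsim N^{1+c_0/2}$ and $n_i=2-o(1)$. Differentiating (4),
$$\frac{df_i}{dz}=\frac{d\log R}{dz}f_i+Ry_i\Big\langle\frac{dw}{dz},(2-n_i)\mu_i+n_i\xi_i\Big\rangle+Ry_i\langle w,\xi_i-\mu_i\rangle\frac{dn_i}{dz}.$$
We bound the three terms in turn.

- Since $\pi_i\asymp1$, we have $R\|\gamma\|\lesssim\dot z$. Lemma A.2 gives $|d\log R/dz|\lesssim1/z$.
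- We have $dw/dz=U\,d\vartheta/dz+O(1/d)$. By (5) and the computation behind (9)–(10), the second term is $R\sqrt{D/N}\,(2\pi_i+o(1))$.
- We have $|a_i'|\lesssim\rho\|Z\|\|Z'\|$, $|b_i'|\lesssim\|Z\|\|Z'\|$, $\|Z'\|\lesssim JY$ and $\rho\kappa(a_i)+\kappa(b_i)\lesssim J$. Hence
$$z\Big|\frac{dn_i}{dz}\Big|\asymp\tau|n_i'|\lesssim\tau J^2Y^2\lesssim\frac{Y^2}\tau\le\frac{N^{1+o(1)}}{\omega\tau}=o(1).$$
So the third term is $o(R\sqrt{D/N})$.

Let $i$ have the largest margin and $l$ the smallest. Then $\pi_l\ge1$, and $\pi_i/\pi_l\le e^{-\Delta/2}$ because the margins are nonnegative. By (I3), $\pi_l-\pi_i\ge\Delta/4$. Therefore, almost everywhere,
$$z\frac{d\Delta}{dz}\le C\Delta-cM(z)\big(\Delta-o(1)\big),$$
with $C,c>0$ independent of $M_0$.

Choose $M_0\ge2C/c$. Then $\Delta$ decreases whenever it exceeds a level that is $o(1)$, so it remains $o(1)$. Thus $\pi_i=1+o(1)$, and (5) extends (23) to all of $\mathcal I$.

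**Conclusion.** All three conditions hold with strict slack, so $\mathcal I$ extends to $T_\epsilon$. While $L_S\ge\epsilon$, we have $\bar g\asymp\max_ig_i\ge1-e^{-\epsilon}$, and hence $\dot z\ge N^{-O(1)}\epsilon$. Since $z\le N^{O(1)}$, it follows that $T_\epsilon\le N^{O(1)}/\epsilon$.

## Appendix E: Test Error

### E.1 Proof of Theorem 4.2

**Margins and phases.** By (23) and Lemma B.1, $x=(1+o(1))z$. By (12) and Lemma A.1(4), $\langle w_0,w-w_0\rangle=o(x_0z)$. Therefore
$$\|w\|^2=(1+o(1))(x^2+x_0^2),\qquad R=(1+o(1))\mathcal R(x).\tag{24}$$
The claims on the margins follow from (11), because $\sigma_v\sqrt{N\log N}=o(x_0)$ and $M(x_0)\lesssim N^{-1/2}$.

Integrate (6) using Proposition C.1. At the first transition $\tau=(1+o(1))Dz^2/(2N)$. At the second, $\tau=(1+o(1))Dz^2/(3N)$, since $\tau_1^*=o(\tau_2^*)$. The identities
$$x_1^2=\frac{2N}D\tau_1^*,\qquad x_2^2=\frac{3N}D\tau_2^*$$
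now give the three phases.

**The learned signal.** By (5) and Lemma B.2, $d\psi_i/dz$ equals $1+o(1)$ before $\tau_1$ and $\frac13+o(1)$ on $[\tau_1^+,\tau_2]$. The window $[\tau_k,\tau_k^+]$ contributes $o(x_k)$ to $\psi_i$.

After $\tau_2^+$, substitute $u=\omega(\tau-\tau_2^+)$ and use $dz\asymp x_2\,d\tau/\sqrt{\tau\tau_2^*}$. By Proposition C.1(3), the remaining increase of $\psi_i$ is at most a constant times
$$x_2\int_0^\infty\frac{du}{(1+u)\sqrt{(u+\log N)\log N}}\lesssim x_2\,\frac{\log\log N}{\log N}.$$
Thus $\psi_i=(1+o(1))\Psi(x)$ for every $i$, where
$$\Psi(x)=\tfrac23\min\{x,x_1\}+\tfrac13\min\{x,x_2\}.$$
By (10) and Lemma A.1, for $j=\pm$,
$$\frac{j\langle w,\mu_j\rangle}{\sigma_p}=(1+o(1))\,\Gamma\Psi(x)+O\big(\rho\sqrt N\,x+\rho\sqrt{\log N}\,x_0\big).\tag{25}$$
The last term is $o(\|w\|)$.

**Attention on a fresh sample.** Let $\Pi$ project onto the range of $U$. The matrix $(I-\Pi)W_Q$ is constant in time. For fresh noise $\xi$, (22) and Lemma A.1 give
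$$\mathbb E\|W_Q^\top\xi\|^2\lesssim\beta+Y^2N/d,\qquad \|W_Q^\top\mu_\pm\|^2\lesssim\rho^2Y^2.$$
The same bounds hold for $W_K$. We have $N/d\le\rho^2$ and $\rho^2Y^2\le N^{o(1)}\rho\sqrt N=o(1)$. By Markov's inequality, outside an event of probability $o(1)$ all four test logits are $o(1)$. The total attention on the fresh noise token is then $n=1+o(1)$.

**The error.** Given $\hat y=j$, the event $\hat yf\le0$ is
$$j\langle w,\xi\rangle\le-\frac{2-n}n\,j\langle w,\mu_j\rangle.$$
Here $\langle w,\xi\rangle\sim\mathcal N(0,\sigma_p^2\|w\|^2)$, and $\Phi((1+o(1))u+o(1))=\Phi(u)+o(1)$ uniformly in $u$. By (24) and (25), the event has probability
$$\Phi\Big(-\Gamma\Psi(x)\big/\sqrt{x^2+x_0^2}\Big)+o(1).$$
The same holds for the event $\hat yf<0$. Since $\mathrm{Err}=(1-\alpha)\mathbb P(\hat yf\le0)+\alpha\mathbb P(\hat yf\ge0)$, formula (1) follows. ∎

In case (a), (24) and (25) also give
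$$\mathbb E|f(X)|\lesssim R(\Gamma+1)(x+x_0)\lesssim\big(N\rho^2+\sqrt{N/d}\big)M(\max\{x,x_0\})=o(1).$$
So the test logistic loss is $\log2+o(1)$, as stated in Section 4.1.

### E.2 Proof of Theorem 4.3

At time $T_\epsilon$ we have $\min_if_i\le\ell_\epsilon\le\max_if_i$, and $\ell_\epsilon$ is bounded below by a positive constant. By Theorem 4.2, $M(x)\asymp\ell_\epsilon$.

If $r_0=1$ and $\epsilon$ is fixed, then $x\asymp\sqrt{N/D}$. Thus $x_0\ll x\ll x_1$, and the argument of $\Phi$ in (1) is $-(1+o(1))\Gamma$.

In case (b), (13) gives $x\gtrsim z_*$. We have $r_0=o(z_*)$ and $x_2^2/z_*^2\asymp\Lambda/\|\mu\|=o(1)$. So the trajectory is in Phase 3, and for $H\ge1$,
$$2x^{H+1}\sqrt{D/N}=(1+o(1))\ell_\epsilon.$$
The argument of $\Phi$ is $-(1+o(1))\Gamma x_2/(3x)$, and
$$\frac{\Gamma^2x_2^2}9=(1-2\alpha)^2\,\frac{\sqrt2}6\cdot\frac{N\|\mu\|^3\Lambda}{\sigma_p^4d}\sqrt{\frac ND}.$$
Substituting the value of $x$ proves both remaining formulas. ∎

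### E.3 Proof of Theorem 4.4

The function $x(t)$ is continuous, starts at zero, and exceeds $x_2$ at $T_\epsilon$. For $x_0\le x\le x_2$, the argument of $\Phi$ in (1) is at most $-\Gamma/(3\sqrt2)$, which tends to $-\infty$. This proves the first claim.

The next two claims follow from (2), since $\ell_\epsilon\asymp\log(1/\epsilon)$ and $\Lambda\asymp\log N$. The choice $\epsilon=e^{-\|\mu\|}$ is allowed in case (b), and
$$N\|\mu\|^3\log N/d\asymp\|\mu\|\,N\rho^2\log N=o(\|\mu\|).$$

Finally, suppose $W_Q=W_K=0$. Then $n_i\equiv1$ and $\psi_i=\chi_i$, and neither (I2) nor Appendix C is needed. Lemma B.2 applies with $\nu=0$. In the large-margin argument of Appendix D, the third term vanishes and $2\pi_i$ becomes $\pi_i$. So (23) holds again.

The argument of Section E.1 then gives (1) with $\Psi(x)$ replaced by $x$. At $T_\epsilon$ we have $x\gtrsim z_*\gg x_0$. Hence $\mathrm{Err}(T_\epsilon)=\alpha+(1-2\alpha)\Phi(-\Gamma)+o(1)=\alpha+o(1)$. ∎
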